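Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON THE WORST-CASE RATE OF STEEPEST DESCENT FOR QUADRATIC FUNCTIONALS IN THE NORMS OF $L^\infty$ AND $L^p$

Kantorovitch [1] defined steepest descent for a quadratic functional with respect to an arbitrary norm. He proved geometric convergence for positive definite problems in Hilbert norms, and also proposed the method for integral equations of the first kind. For a solvable equation of that kind, the error in the functional after $k$ steps in a Hilbert norm is $O(1/k)$ [2]. We show that in the norm of $L^\infty$ the worst case has the exact order $k^{-0.365\ldots}$, and that no norm is worse. In $L^p$, $1<p<\infty$, $p\ne2$, the worst case also exceeds $1/k$ by a power of $k$.

Let $X$ be a real normed space. A continuous quadratic functional with a minimum at $\bar f$ equals, up to a constant, $|B(f-\bar f)|^2$, where $B$ is a bounded operator from $X$ into a Hilbert space. For the approximations $f_k$ write $x_k=f_k-\bar f$, $r_k=Bx_k$ and $a_k=|r_k|^2$. The method is

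$$c_k=\max_{\|s\|\le1}(Bs,r_k)=(Bs_k,r_k),\qquad t_k=\frac{c_k}{|Bs_k|^2},\qquad x_{k+1}=x_k-t_ks_k. \tag{1}$$

We assume that the maxima are attained, and we stop if $r_k=0$. A problem is *normalized* if $\|B\|\le1$ and $\|x_0\|\le1$. Rescaling $B$ or $x_0$ only rescales the process.

Let $\gamma\in(1.15,\,1.16)$, $z$ and $\sigma$ be defined by

$$z=1-(1+\gamma)^{-2},\qquad (1+\gamma)z^{2+\gamma}=1,\qquad \sigma=\frac{\gamma}{2+\gamma}=0.365\ldots \tag{2}$$

The number $\sigma/2$ is Sil'nichenko's exponent for the pure greedy algorithm [3]. The letters $c,C$ without indices denote positive constants. They are absolute, except that in Theorem 1 and its proof they may depend on $p$ and $Y$.

**Theorem 1.** *Let $1<p<\infty$, and let $Y\ne\{0\}$ be a finite-dimensional space with a smooth, strictly convex norm. Unless $p=2$ and $Y$ is Euclidean, there is $\vartheta>0$ with the following property. For every $k\ge1$ there are $n$ and a normalized problem in $\ell^p_n(Y)$ with $a_k\ge ck^{-1+\vartheta}$. For $Y=\mathbb R$ and $p\to2$ one can take $\vartheta$ of order $(p-2)^2/\log(1/|p-2|)$.*

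**Theorem 2.** *Consider the equations $\int_0^1K(x,y)\varphi(y)\,dy=h(x)$ that have a symmetric positive semidefinite kernel with $|K|\le1$ and a solution with $|\bar\varphi|\le1$. Apply (1) in $L^\infty[0,1]$ to $\iint K\varphi\varphi-2\int h\varphi$, starting from $\varphi_0=0$.*

*(a) For every $k\ge1$ there is such an equation with $a_k\ge ck^{-\sigma}$.*

*(b) There is one such equation with $a_k\ge ck^{-\sigma}(\log k)^{-5}$ for all $k\ge2$.*

*In these examples $K\varphi_k-h\neq0$ almost everywhere, so that every direction $s_k=\operatorname{sign}(K\varphi_k-h)$ is uniquely determined.*

**Theorem 3.** *Every normalized problem satisfies $a_k\le Ck^{-\sigma}$, whatever the space and the choice of maximizers in (1). In real $L^p$ over any measure, $1<p<\infty$, it also satisfies $a_k\le k^{-1/(1+2(1-2/p)^2)}$.*

Thus the loss in the exponent near $p=2$ is $|p-2|^{2+o(1)}$. The case $p=2$ of Theorem 1 shows that a loss occurs in norms arbitrarily close to a Hilbert norm. We construct the examples first and then prove the general bounds.

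**1. Processes with Prescribed Residuals.** Let $\rho_0,\rho_1,\ldots$ be vectors of a Hilbert space, each making a nonzero acute angle with the next. Let $r_0$ be a positive multiple of $\rho_0$, and let $r_{k+1}$ be the orthogonal projection of $r_k$ on the line of $\rho_{k+1}$. In the plane of $\rho_k,\rho_{k+1}$ define the *step vector* $d_k$ by

$$(d_k,\rho_k)=1,\qquad (d_k,\rho_{k+1})=0 .$$

Suppose that we have an element $x_0\in X$, unit vectors $s_k$ and linear functionals $l_k$ such that $l_k$ attains its maximum over the unit ball at $s_k$ alone, and

$$l_k(s_j)=(d_j,\rho_k),\qquad l_k(x_0)=(r_0,\rho_k)\qquad(j,k\ge0). \tag{3}$$

Suppose also that a bounded operator $B$, with values in the closed span of the $\rho_k$, satisfies

$$(Bx,\rho_k)=l_k(x)\qquad(x\in X,\ k\ge0). \tag{4}$$

Then $Bs_j=d_j$ and $Bx_0=r_0$. The functional $(B\,\cdot\,,r_k)$ is a positive multiple of $l_k$, so at the residual $r_k$ the method must choose $s_k$. The line search removes from $r_k$ its component along $d_k$, and this leaves $r_{k+1}$. Hence *under (3) and (4) the process (1) is unique and has the residuals $r_k$.*

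**2. Finite Systems of Linear Equations.** Let $J:Y\to Y^*$ be the gradient of $\|y\|^p/p$, and put $p'=p/(p-1)$. The map $J$ is odd and positively homogeneous of degree $p-1$. It satisfies $\langle y,Jy\rangle=\|y\|^p=\|Jy\|^{p'}$. Under the hypothesis of Theorem 1 it is not linear. We first use this to prescribe the means of $\xi$ and $J\xi$ separately for a random vector $\xi$.

The linear span $V$ of the graph of $J$ has dimension greater than $\dim Y$. It therefore contains some $(y_0,0)$ with $y_0\ne0$, and with it $(0,Jy_0)$. Since $J$ is odd, each element of $V$ is a positive multiple of a convex combination of points of the graph. So there are finitely valued random vectors $\zeta,\zeta'$ in $Y$ with

$$E\zeta=y,\quad EJ\zeta=0,\qquad E\zeta'=0,\quad EJ\zeta'=y^*,\qquad \kappa=\langle y,y^*\rangle>0 .$$

Given real numbers $u,v$, let $\xi$ be chosen with equal probabilities from three variables. The first is $3u\zeta$. The second is $\tau\zeta'$, where $|\tau|^{p-1}\operatorname{sign}\tau=3v$. The third is a symmetric two-valued variable whose size is at our disposal. Then

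$$E\xi=uy,\qquad EJ\xi=vy^*. \tag{5}$$

The moment $E\|\xi\|^p$ can be given any value not less than $\Lambda(|u|^p+|v|^{p'})$, where $\Lambda=\max(3^{p-1}E\|\zeta\|^p,\,3^{p'-1}E\|\zeta'\|^p)$.

We now choose the residuals. Let $M$ be the least integer not less than $\max(25,\,16\Lambda/\kappa)$. Put $q=2^{1/M}$ and

$$\mu_h=\mu\cdot\#\{i:1\le i\le M,\ 1\le h-i\le M\},\qquad \nu_h=\sum_{i>h}\mu_iq^{-i},$$

with $\mu$ chosen so that $\nu_0=1$. Then $\mu\le4/M^2$, $\nu_1=1$, and $\nu_h=0$ for $h\ge2M$. For $N\ge2M$ take vectors $r_0,\dots,r_N$ with

$$(r_j,r_k)=M^{-k}\nu_{k-j}\qquad(j\le k).$$

They exist, because after normalization to unit diagonal the off-diagonal row sums of this matrix are at most $2/(\sqrt M-1)\le1/2$. Since $\nu_1=1$, the vector $r_{j+1}$ is the projection of $r_j$ on the line of $r_{j+1}$.

Put $\rho_k=(Mq)^kr_k$, so that $|\rho_k|^2=(Mq^2)^k$. The same bound on the row sums shows that the dual basis $\rho^0,\dots,\rho^N$ satisfies $|\rho^k|\le\sqrt2/|\rho_k|$.

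Let $w$ be a unit vector orthogonal to all these vectors, and put $\rho_{N+1}=\rho_N+w$. Continue the sequence by alternating $\rho_N$ and $\rho_{N+1}$. The distinct step vectors are

$$d_j=\frac{r_j-r_{j+1}}{(1-1/M)q^j}\quad(j<N),\qquad d_N=\frac{\rho_N}{|\rho_N|^2}-w,\qquad d_{N+1}=w .$$

For $m_{jk}=(d_j,\rho_k)$, $0\le j,k\le N+1$, and $k'=\min(k,N)$, substitution gives

$$m_{jk}=-\frac{\mu_{k'-j}}{1-1/M}\quad(j<k),\qquad 0\le m_{jk}\le2M^{k-j}\quad(j>k). \tag{6}$$

The strictly upper triangular part of $(m_{jk})$ is the matrix of scalar products of the sequences

$$\mathbf 1_{[j+1,\,j+M]}\quad\text{and}\quad-\frac{\mu}{1-1/M}\,\mathbf 1_{[k'-M,\,k'-1]} .$$

The product of their norms, taken in $\ell^p$ and $\ell^{p'}$ respectively, is at most $5/M$. The strictly lower triangular part is the matrix of scalar products of its own rows with the coordinate vectors. There the product of the norms is at most $3/M$.

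Rescale these two factorizations and place them on disjoint finite sets of indices. We obtain sequences $u_j,v_k$ with

$$m_{jk}=\kappa\sum_iu_j(i)v_k(i)\quad(j\ne k),\qquad \|u_j\|_p^p\le\frac8{\kappa M},\qquad \|v_k\|_{p'}^{p'}\le\frac8{\kappa M}. \tag{7}$$

Let $s_j(i)$ be independent random vectors satisfying (5) with $u=u_j(i)$ and $v=v_j(i)$. Since $16\Lambda\le\kappa M$, we can arrange that $\sum_iE\|s_j(i)\|^p=1$. The probability space can be taken finite. The space $X$ of all families $x=(x(i))$ of random vectors on it, with $\|x\|^p=\sum_iE\|x(i)\|^p$, is then isometric to some $\ell^p_n(Y)$. Put

$$l_k(x)=\sum_iE\langle x(i),Js_k(i)\rangle .$$

This functional has norm one. It attains its norm at $s_k$, and only there, since $X$ is strictly convex. Independence, (5) and (7) give $l_k(s_j)=m_{jk}$ for $j\ne k$.

On the second set of indices, $v_k$ is the $k$-th coordinate vector multiplied by $\beta=(3/(\kappa M))^{1/p'}$. Put $x_0(i)=(r_0,\rho_i)\,y/(\kappa\beta)$ on that set, and $x_0(i)=0$ on the first set. Then (3) holds. The numbers $(r_0,\rho_i)=q^i\nu_i$ vanish for $i\ge2M$, so $\|x_0\|$ does not depend on $N$. Condition (4) holds for

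$$Bx=\sum_{k\le N}l_k(x)\rho^k+\big(l_{N+1}(x)-l_N(x)\big)w,\qquad \|B\|\le\sqrt2\sum_{k\ge0}5^{-k}+2<4 .$$

From the residual $r_N$ onward, each step divides $a_k$ by $1+|\rho_N|^{-2}$. Hence $a_k\ge M^{-N}/e$ for $k\le(Mq^2)^N$. Given $k$, take the least admissible $N$ and normalize the problem. We obtain

$$a_k\ge ck^{-1+\vartheta},\qquad \vartheta=\frac2{2+M\log_2M}.$$

For $Y=\mathbb R$, let $\zeta'$ take the values $2,-1$ with probabilities $1/3,\,2/3$, and let $\zeta=-J^{-1}\zeta'$. Then $\kappa=(2^{p-1}-2)(2-2^{p'-1})/9$, and $\Lambda$ stays bounded near $p=2$. So $M$ has the order $(p-2)^{-2}$, and Theorem 1 is proved.

**3. An Auxiliary Curve in Hilbert Space.** For $L^\infty$ we need residuals that decrease slowly subject to $|(d_j,\rho_k)|\le1$. From (2) we have

$$z^{1+\gamma}+\frac1z-1=\frac1\gamma. \tag{8}$$

Define

$$F(x)=x\quad(0\le x\le z),\qquad F(x)=x^{-\gamma}\Big(1+\frac1\gamma-\frac1x\Big)\quad(z\le x\le1).$$

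This function is continuous by (8). On $[z,1]$ its derivative $(1+\gamma)(1-x)x^{-2-\gamma}$ decreases from $1$ to $0$. Thus $F$ is increasing, concave and continuously differentiable, with $F(1)=1/\gamma$.

Put $\lambda=1+\gamma/2$, $h_0=\log(1/z)$ and $\Phi(h)=e^{-\gamma|h|/2}F(e^{-|h|})$. Then $\Phi=(1+1/\gamma)e^{\gamma h/2}-e^{\lambda h}$ on $[0,h_0]$, and $\Phi=e^{-\lambda h}$ beyond $h_0$. Also $\Phi'(+0)=-1/2$. Therefore $\lambda^2\Phi-\Phi''$ consists of a unit mass at $0$ and the density $We^{\gamma|h|/2}$ on $|h|<h_0$, where $W=(1+\gamma)^2/\gamma$.

We have $W<4.03$, $h_0<0.244$ and $e^{\gamma h_0/2}<1.16$. Using $\sin x/x\ge-1/\pi$ and the convexity of the exponential, we find for the Fourier transform

$$(\lambda^2+\xi^2)\hat\Phi(\xi)=1+2W\int_0^{h_0}e^{\gamma h/2}\cos\xi h\,dh\ge1-2Wh_0\Big(\frac1\pi+0.08\Big)>\frac15. \tag{9}$$

Let $y(u)$, $u>0$, be the function $\xi\mapsto u^{-\gamma/2+i\xi}$ in $L^2(\hat\Phi\,d\xi/2\pi)$, regarded as a real Hilbert space. For $u\le v$ the scalar product $G(u,v)=(y(u),y(v))$ equals $v^{-\gamma}F(u/v)$. Consequently

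$$0<G\le uv^{-1-\gamma},\qquad 0\le\partial_uG\le v^{-1-\gamma},\qquad -\partial_vG=\min\big(u^{-1-\gamma},\,(1+\gamma)uv^{-2-\gamma}\big). \tag{10}$$

The minimum is the first term when $u\ge zv$.

Choose the nodes

$$b_0=1,\qquad b_{j+1}=\frac{b_j}{1-\delta_j},\qquad \delta_j=\tfrac15(j+1)^{-2/3}<1-z .$$

Then $\log b_j\ge j^{1/3}/5$, so $b_j$ grows faster than any power of $j$. Put

$$\Delta_j=b_{j+1}-b_j=\delta_jb_{j+1},\qquad \eta_j=1-\gamma F(1-\delta_j).$$

We have $0<\eta_j\le C\delta_j^2$. By concavity, $\eta_j/\delta_j$ does not increase with $j$ and is at most $(1-\gamma z)/(1-z)<1$. In particular $\eta_j/\Delta_j$ decreases.

Write $G_{jk}=(y(b_j),y(b_k))$ and define

$$d_j=\frac{y(b_j)-(1-\eta_j)y(b_{j+1})}{\Delta_j},\qquad Q_{jk}=(d_j,y(b_k))=\frac{G_{jk}-G_{j+1,k}}{\Delta_j}+\frac{\eta_j}{\Delta_j}G_{j+1,k}. \tag{11}$$

The definition of $\eta_j$ gives $Q_{j,j+1}=0$. Hence the $d_j$ are the step vectors of the sequence $\rho_k=y(b_k)/Q_{kk}$. We estimate the two terms of $Q_{jk}$ by (10).

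- For $j=k$ the first term is $b_k^{-1-\gamma}$. The second is positive and at most $C\delta_kb_k^{-1-\gamma}$.
- For $j>k$ both terms are positive. The first does not exceed its value at $j=k$, and the second is strictly less than its value at $j=k$. Both are at most $Cb_kb_j^{-2-\gamma}$.
- For $j<k$ the first term lies in $[-b_k^{-1-\gamma},0]$ and the second in $(0,b_k^{-1-\gamma})$.

With $r_0=y(1)$, these estimates and (10) give

$$|(d_j,\rho_k)|<1\ \ (j\ne k),\qquad |(d_j,\rho_k)|\le C(b_k/b_j)^{2+\gamma},\qquad 0<(r_0,\rho_k)<1, \tag{12}$$

$$0<\frac{(\rho_j,\rho_k)}{|\rho_j|^2}=\frac{Q_{jj}G_{jk}}{Q_{kk}G_{jj}}\le(\gamma+C\delta_j)\min\big(1,(b_k/b_j)^{2+\gamma}\big). \tag{13}$$

The successive projections of $r_0$ are $r_j=y(b_j)\prod_{i<j}(1-\eta_i)$. Since $\sum\eta_i<\infty$,

$$|r_j|^2\asymp b_j^{-\gamma},\qquad |\rho_j|^2\asymp b_j^{2+\gamma}. \tag{14}$$

We also need a dual system. Let $\chi(\tau)=\max(0,\,1-|\tau-\log b_j|/\delta_j)$. For a finite real sequence $(\alpha_k)$ we have $\alpha_j=\sum_k\alpha_k\chi(\log b_k)$. Fourier inversion, the Cauchy–Schwarz inequality and (9) give

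$$\alpha_j^2\le5\int(\lambda^2\chi^2+\chi'^2)\,d\tau\cdot\Big|\sum_k\alpha_kb_k^{\gamma/2}y(b_k)\Big|^2 .$$

The integral is at most $C/\delta_j$. Hence the closed span of the $\rho_k$ contains vectors $\rho^j$ biorthogonal to them, with

$$|\rho^j|\le C\delta_j^{-1/2}b_j^{-\lambda}. \tag{15}$$

**4. Integral Equations of the First Kind.** We insert many short steps into the sequence of section 3, remove the ties that this creates, and then construct the kernel.

Let $j_0$ be a large absolute constant and let $S$ be a set of indices $j\ge j_0$. For $j\in S$ let $\omega_j\ge\delta_j^2$, with $\sum_S\omega_j\le1$. By (15) we may assume $\sum_S|\rho^j|^2/(4\omega_j^2)\le3/4$. The Gram matrix of the vectors $\rho^j/(2\omega_j)$, $j\in S$, is then dominated by the identity. So they are the projections, on the closed span of the $\rho_k$, of orthonormal vectors $w_j$ of a larger space. Thus $(w_j,\rho_j)=1/(2\omega_j)$, and $(w_j,\rho_k)=0$ for $k\ne j$. Put

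$$\hat\rho_j=\rho_j-\frac{w_j}{\omega_j},\qquad \bar\rho_j=\rho_j-\frac{w_j}{2\omega_j}\qquad(j\in S),$$

and $\hat\rho_j=\bar\rho_j=\rho_j$ for $j\notin S$. Every $\bar\rho_k$ is orthogonal to every $w_j$, and

$$\Big|\sum\alpha_k\bar\rho_k\Big|^2=\Big|\sum\alpha_k\rho_k\Big|^2-\sum_S\frac{\alpha_j^2}{4\omega_j^2}\ge\frac14\Big|\sum\alpha_k\rho_k\Big|^2 .$$

Hence the closed span of the $\bar\rho_k$ contains biorthogonal vectors $\bar\rho^{\,j}$ with $|\bar\rho^{\,j}|\le2|\rho^j|$.

After each $\rho_j$ with $j\in S$, insert $n_j=\lfloor\omega_j^3|\rho_j|^2/2\rfloor$ copies of the pair $\hat\rho_j,\rho_j$. Call the new sequence $P_k$ and its step vectors $D_k$. Write the successive projections of $r_0$ as $R_k=\Gamma_kP_k$. Then $R_k-R_{k+1}=T_kD_k$, where $\Gamma_k,T_k>0$.

The cosine of the angle between $\rho_j$ and $\hat\rho_j$ is $1-1/(2\omega_j^2|\rho_j|^2)$, which is positive for large $j_0$. All the insertions together therefore multiply the residual by a factor of at least $1-\frac12\sum_S\omega_j\ge\frac12$. Consequently

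$$|R_k|^2\ge\tfrac14|r_j|^2\qquad\text{whenever } j\in S,\ k\le2n_j. \tag{16}$$

The inserted step vectors are $\bar\rho_j/(2|\bar\rho_j|^2)\pm\omega_jw_j$. For $k\ne j$, their products with $\rho_k$ and $\hat\rho_k$ all equal $(\rho_j,\rho_k)/(2|\bar\rho_j|^2)$. By (13) this lies in $(0,1)$ for large $j_0$, since $\gamma<2$ and $|\bar\rho_j|/|\rho_j|\to1$.

For the old step vectors and $j\in S$ we have $(d_i,\hat\rho_j)=(d_i,\rho_j)$, with the two exceptions

$$(d_j,\hat\rho_j)=1-\frac{Q_{jj}}{2\omega_j^2\Delta_j},\qquad (d_{j-1},\hat\rho_j)=\frac{(1-\eta_{j-1})Q_{jj}}{2\omega_j^2\Delta_{j-1}} .$$

Both lie in $(0,1)$ for large $j_0$. Together with (12) this proves

$$-1<(D_i,P_k)\le1,\ \text{ with equality only if }P_i=P_k;\qquad 0<(r_0,P_k)<1. \tag{17}$$

For fixed $k$, the index $j$ contributes $O(b_j^{2+\gamma})$ step vectors, and their products with $P_k$ are $O(b_j^{-2-\gamma})$. So $\sum_i(D_i,P_k)^2<\infty$.

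To remove the equalities in (17), take further orthonormal vectors $e_i$, orthogonal to everything above, and a decreasing sequence $\varepsilon_i>0$. Put

$$R_k'=R_k+\sum_{i\ge k}\varepsilon_ie_i,\qquad P_k'=\frac{R_k'}{\Gamma_k},\qquad T_i'=T_i+\frac{\varepsilon_i^2}{\Gamma_i}.$$

The $R'_k$ are again successive projections. The step vectors of the sequence $P'_k$ are $D_i'=(T_iD_i+\varepsilon_ie_i)/T_i'$. Introduce an extra index $*$ with $D'_*=R'_0/2$, and put $m_{ik}=(D'_i,P'_k)$. Then

$$m_{ik}=m^0_{ik}+\mathbf 1_{i\ge k}\frac{\varepsilon_i^2}{T'_i\Gamma_k},\qquad m_{*k}=m^0_{*k}+\frac1{2\Gamma_k}\sum_{i\ge k}\varepsilon_i^2, \tag{18}$$

where $m^0_{ik}=(T_i/T'_i)(D_i,P_k)$ and $m^0_{*k}=(r_0,P_k)/2$. The column $m^0_{\cdot k}$ depends on $k$ only through the vector $P_k$.

We have $m_{kk}=1$. If the $\varepsilon_i$ decrease fast enough, then $|m_{ik}|<1$ for all $i\ne k$:

- For $i<k$ this follows from $T_i<T'_i$.
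- For $i>k$ with $P_i=P_k$ it follows from $\Gamma_i<\Gamma_k$.
- For the remaining $i>k$, (17) leaves only finitely many smallness conditions on each $\varepsilon_i$.
- For $i=*$ it suffices that $\varepsilon_j^2\le2^{-j-1}\min_{k\le j}\Gamma_k$ for all $j$.

We require in addition that

$$\sum_i(i+1)\,\varepsilon_i\,(1+1/T_i)\le1. \tag{19}$$

Let $s_*,s_0,s_1,\ldots$ be the Rademacher functions on $[0,1]$. For a square-summable family $m=(m_i)$ with $|m_i|\le1$, form the Riesz product and its odd part:

$$\Pi_m=\prod_i(1+m_is_i),\qquad g_m=\tfrac12(\Pi_m-\Pi_{-m}).$$

The partial products are a nonnegative martingale bounded in $L^2$. By independence, and by changing one factor at a time, we get

$$\int s_ig_m=m_i,\qquad \|g_m\|_1\le1,\qquad \|g_m-g_{m'}\|_1\le\sum_i|m_i-m_i'| . \tag{20}$$

The series $\sum m_is_i$ converges almost everywhere and $\sum m_i^2<\infty$. So, outside a null set, the product vanishes only where one of its factors does. In particular, if $m_k=1$ and $|m_i|<1$ for $i\ne k$, then $g_m\ne0$ and $\operatorname{sign}g_m=s_k$ almost everywhere.

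Let $g_k$ and $g_k^0$ correspond to the columns $m_{\cdot k}$ and $m^0_{\cdot k}$. Put $l_k(\varphi)=\int\varphi g_k$ and $x_0=2s_*$. Then $s_k$ is the only maximizer of $l_k$ on the unit ball of $L^\infty$, and (3) holds for the primed sequence.

It remains to satisfy (4). Denote $g_k^0$ by $g[P_k]$, and put $h_k=\Gamma_k(g_k-g_k^0)$. By (18) and (20),

$$\|h_k\|_1\le\sum_{i\ge k}\varepsilon_i^2(1+1/T_i).$$

Define the vector function

$$\beta=\sum_j\frac{g[\rho_j]+g[\hat\rho_j]}2\,\bar\rho^{\,j}+\sum_{j\in S}\omega_j\big(g[\rho_j]-g[\hat\rho_j]\big)w_j+\sum_k\frac{h_k-h_{k+1}}{\varepsilon_k}\,e_k .$$

Every $\hat\rho_j$ occurs among the $P_k$, since $n_j\ge1$ for large $j_0$. The three series converge absolutely in $L^1$: the first by (15), the second because $\sum\omega_j\le1$, and the third by (19) and the monotonicity of the $\varepsilon_i$. Thus $\int|\beta|\le C$. Moreover,

$$(\beta,R'_k)=\Gamma_kg_k^0+\sum_{i\ge k}(h_i-h_{i+1})=\Gamma_kg_k .$$

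Replace $\beta(x)$ by its projection on the closed span of the $R'_k$, and put $B\varphi=\int\varphi\beta$. Then (4) holds. By section 1 the process is unique, and $a_k=|R'_k|^2\ge|R_k|^2$.

We have $\beta\ne0$ almost everywhere, since $g_0\ne0$. The change of variable $x\mapsto\int_0^x|\beta|\big/\int_0^1|\beta|$ therefore induces an isometry of $L^\infty$, after which $|\beta|$ is a constant not exceeding $C$. Divide $\beta$ by this constant and $x_0$ by $2$. The equation with $K(x,y)=(\beta(x),\beta(y))$, $\bar\varphi=-s_*$ and $h=K\bar\varphi$ belongs to the class of Theorem 2. By (14) and (16) it satisfies

$$a_k\ge cb_j^{-\gamma}\qquad\text{whenever } j\in S,\ k\le2n_j .$$

For (a), take $S=\{j\}$ and $\omega_j=1$, where $j\ge j_0$ is the least index for which $2n_j\ge k$. By (14) and $b_j\le\frac54b_{j-1}$ we have $b_j^{2+\gamma}\le Ck$. Hence $a_k\ge ck^{-\sigma}$.

For (b), take $S=\{j:j\ge j_0\}$ and $\omega_j=\delta_j^2$; note that $\sum\delta_j^2<1$. Since $\delta_j\ge c(\log b_j)^{-2}$, we have $n_j\ge cb_j^{2+\gamma}(\log b_j)^{-12}$. The least $j\ge j_0$ with $2n_j\ge k$ therefore satisfies $b_j^{2+\gamma}\le Ck(\log k)^{12}$. Since $12\sigma<5$, Theorem 2 follows.

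Restricting $B$ to the functions of $s_*,s_0,\dots,s_k$ does not change the first $k$ steps. So the bound in (a) also holds for finite systems in the maximum norm.

**5. Quadratic Functionals in a General Normed Space.** In a normalized problem

$$a_k-a_{k+1}=t_kc_k,\qquad t_k\ge c_k,\qquad a_k\le c_k\|x_k\|.$$

Suppose that $\|x_k\|\le Aa_k^{-\theta}$ as long as $a_k>0$, where $\theta\ge0$, and put $\nu=1+2\theta$. Then $a_{k+1}\le a_k(1-a_k^\nu/A^2)$. Hence $a_{k+1}^{-\nu}\ge a_k^{-\nu}+A^{-2}$, and

$$a_k\le(A^2/k)^{1/(1+2\theta)}. \tag{21}$$

It is therefore enough to bound the growth of $\|x_k\|$.

In this section put $b_k=1+t_0+\dots+t_{k-1}$, so that $\|x_k\|\le b_k$. For $j\le k$,

$$a_j=(r_j,r_k)+(r_j,r_j-r_k)\le b_jc_k+(b_k-b_j)c_j . \tag{22}$$

For $b_j\le u<b_{j+1}$ put $c(u)=c_j$ and $a(u)=a_j-(u-b_j)c_j$. If the process stops, or if $\sup b_k<\infty$, then $c_k$ and $a_k$ reach or tend to zero. In that case put $a(u)=c(u)=0$ for $u\ge\sup b_k$. The function $a$ is Lipschitz and nonincreasing, with $a'=-c$ almost everywhere. Inequality (22), with a passage to the limit when $v\ge\sup b_k$, gives

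$$a(u)\le u\,c(v)+(v-u)\,c(u)\qquad(1\le u\le v).$$

Take $v=u/z$. The inequality becomes $a(u)\le-u\psi'(u)$, where $\psi(u)=z\,a(u/z)+(1/z-1)\,a(u)$. Multiply by $u^{\gamma-1}$ and integrate by parts:

$$U^\gamma\psi(U)+\int_1^Uu^{\gamma-1}a\,du\le\psi(1)+\gamma\int_1^Uu^{\gamma-1}\psi\,du .$$

By (8) and the monotonicity of $a$,

$$\gamma\int_1^Uu^{\gamma-1}\psi\,du\le\int_1^Uu^{\gamma-1}a\,du+(z-z^{1+\gamma})\,U^\gamma a(U).$$

Since $\psi(U)\ge(1/z-1)a(U)$, a second use of (8) yields

$$(1/\gamma-z)\,U^\gamma a(U)\le\psi(1)\le2 .$$

Here $1/\gamma>0.86$ and $z<0.79$. Taking $U=b_k$ we get $\|x_k\|\le Ca_k^{-1/\gamma}$, and (21) gives $a_k\le Ck^{-\sigma}$.

In $L^p$ put $Jx=|x|^{p-1}\operatorname{sign}x$ and $\alpha=|1-2/p|$. The inequality $\sinh\alpha t\le\alpha\sinh t$ for $t\geq0$ gives, pointwise, $|uJv-vJu|\le\alpha\,\big||u|^p-|v|^p\big|$. Hence for unit vectors $u,v$,

$$|\langle u,Jv\rangle-\langle v,Ju\rangle|\le2\alpha. \tag{23}$$

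The functional $(B\,\cdot\,,r_k)$ equals $c_k\langle\,\cdot\,,Js_k\rangle$. Let $a_{k+1}>0$ and consider the segment $x=x_k-ts_k$, $0\le t\le t_k$. Along it the quantity $m=\langle x,Js_k\rangle=a_k/c_k-t$ decreases to $a_{k+1}/c_k>0$. By (23),

$$\frac d{dt}\log\|x\|=-\frac{\langle s_k,J(x/\|x\|)\rangle}{\|x\|}\le\frac{2\alpha}{\|x\|}-\frac m{\|x\|^2}\le\frac{\alpha^2}m .$$

Integration gives $\|x_{k+1}\|/\|x_k\|\le(a_k/a_{k+1})^{\alpha^2}$, and so $\|x_k\|\le a_k^{-\alpha^2}$. Now (21) completes the proof of Theorem 3.

The exact exponent in $L^p$ for $1<p<\infty$, $p\ne2$, is not determined here. We also leave open whether one problem can serve for all $k$ in Theorem 1, and whether the logarithm in Theorem 2(b) is needed.

The closest earlier work concerns $X=\ell^1$ with unit columns of $B$, where (1) is the pure greedy algorithm. For that algorithm the bound $a_k\le Ck^{-\sigma}$ is due to Sil'nichenko [3], after DeVore and Temlyakov [4] and Konyagin and Temlyakov [5]. The first half of section 5 adapts their scheme to arbitrary norms. Klusowski and Siegel [6], improving on Livshits [7], showed that no larger exponent is valid for that algorithm. Their examples do not give Theorems 1 and 2. On $\ell^1$ an operator is bounded as soon as its columns are, and each step uses one freely chosen column. In $L^p$ and $L^\infty$ boundedness is a stronger requirement, and the direction depends on the whole gradient.

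For general norms the usual estimate is $O(1/k)$, with the radius of the initial level set in place of $\|x_0\|$; see [8], and [9] for sign descent. Theorems 1 and 2 show that, for exact line search, this radius cannot be replaced by the initial distance even for quadratic functionals. Riesz products and the zigzag between two lines are classical devices. The one-sided orthogonality behind (6) is related to the extra zeros of $p$-inner functions found by Cheng and Dragas [10].

REFERENCES

[1] L. V. Kantorovitch, C. R. Acad. Sci. URSS, **48**, 455 (1945).
[2] W. J. Kammerer and M. Z. Nashed, Applicable Anal., **1**, 143 (1971).
[3] A. V. Sil'nichenko, Math. Notes, **76**, 582 (2004).
[4] R. A. DeVore and V. N. Temlyakov, Adv. Comput. Math., **5**, 173 (1996).
[5] S. V. Konyagin and V. N. Temlyakov, East J. Approx., **5**, 493 (1999).
[6] J. M. Klusowski and J. W. Siegel, Sharp convergence rates for matching pursuit, arXiv:2307.07679.
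[7] E. D. Livshits, Izv. Math., **73**, 1197 (2009).
[8] J. A. Kelner, Y. T. Lee, L. Orecchia and A. Sidford, Proc. 25th ACM–SIAM Symposium on Discrete Algorithms, 217 (2014).
[9] L. Balles, F. Pedregosa and N. Le Roux, The geometry of sign gradient descent, arXiv:2002.08056.
[10] R. Cheng and J. Dragas, On the failure of canonical factorization in $\ell^p_A$, J. Math. Anal. Appl., **479** (2019).
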